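# An Elementary Proof of Rate-Minimax Thresholding for Large Cross-Covariance Matrices under Explicit Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the minimax theorem of Efromovich and Smirnova for sparse $p_1\times p_2$ cross-covariance matrices of signals observed in Gaussian noise. The proof has three steps: (i) the error of an empirical cross-covariance is written exactly through two independent standard normal variables; (ii) one deterministic inequality converts this into a bound on the expected loss of thresholding; (iii) the matching lower bound follows from the Cauchy–Schwarz inequality. The rate, the loss and the threshold multiplier $\sqrt{3\ln(p_1p_2)}$ are the original ones. The printed statement lists no regularity conditions, and examples show that it fails without them. The upper bound is proved when signal-to-noise ratios are bounded below, products of signal norms are at most a multiple of the sparsity radius, and $\ln(p_1p_2)$ is at most a small multiple of $n$. The lower bound also assumes independent noises with levels of order one, at least three coefficients per signal, and a radius that is at least one and not too large for the matrix.

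**Keywords:** Cross-covariance; Gaussian sequence model; Large-p-small-n; Minimaxity; Thresholding; Wavelet

## Introduction

An fMRI experiment records a noisy time series at every voxel of the brain. Connectivity between the hemispheres can be described by the inner products of the underlying signals, one for each pair of a right and a left voxel. Efromovich and Smirnova [1] estimate this large matrix by thresholding inner products of empirical wavelet coefficients, and the application is developed further by Wu [2]. The main theoretical result of [1], its Theorem 2, asserts that thresholding attains the rate $s_0[\ln(p_1p_2)/n]^{(1-q)/2}$ over a weighted $l_q$-ball of radius $s_0$, and that no estimator has a better rate.

Upper bounds of this kind are usually derived from an exponential inequality for sums of products [3]. The shortest version known to me [4, Section 6.5] uses a nonrandom threshold with a large constant and gives a bound in probability. Estimated thresholds and bounds in expectation take more work. For sample covariances, Cai and Liu [5] obtain such a bound in the spectral norm when $\ln p=o(n^{1/3})$ and $p\ge n^{\beta}$, after raising the threshold constant from $2$ to $7+1/\beta$.

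Two approaches to lower bounds are common. One estimates affinities between mixtures, as in Cai and Zhou [6,7]; see also the discussion [8]. The other combines a sparse packing set with Fano's inequality [9]. The covariance results cited here concern independent random vectors, which is a different experiment from that of [1].

The proof below needs no exponential inequality for sums of products, no moderate deviation theorem, no mixture affinity and no packing set. Its main observation is that the error of each entry is at most a random scale times the length of a *two-dimensional* standard normal vector, however many wavelet coefficients are used. That length has the exact tail $e^{-r^2/2}$, which is sharp enough for the original threshold. The scale only has to be controlled to a fixed relative accuracy, and the same control is needed anyway for the estimated threshold. The lower bound reduces to finding one altered voxel among $m$.

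Several ingredients are classical. Conditioning on one Gaussian vector to make an inner product normal is the device behind Bartlett's decomposition. Comparing a thresholding error with the smaller of the entry and the threshold goes back to Donoho and Johnstone [10], and is used for matrices in [3,5,7]. The prior with one spike in each block is from Johnstone [11]. The testing bound (9) is a simple case of the chi-square analogue of Fano's inequality [12]. The contribution here is their combination into a short, complete argument, together with explicit conditions under which the theorem holds.

The section Methods and Theory gives the model and the statements. The section fMRI Application relates them to the wavelet setting. All proofs are in the Appendix.

## Methods and Theory

Let $n$ be the dyadic number of time points, and let $N\le n$ be the number of retained wavelet coefficients. For $i\le p_1$ and $j\le p_2$ one observes the vectors

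$$
\tilde\theta_i=\theta_i+n^{-1/2}\tau_i\xi_i,\qquad 
\tilde\kappa_j=\kappa_j+n^{-1/2}\nu_j\eta_j. \tag{1}
$$

Here $\theta_i,\kappa_j\in\mathbb R^N$ are deterministic, $\tau_i,\nu_j>0$ are unknown, and $\xi_i,\eta_j$ are standard normal vectors. Each $\xi_i$ is independent of each $\eta_j$.

Every voxel also supplies $n/2$ coefficients on the finest scale, where the modelled signal has no component. They are independent $N(0,\tau_i^2/n)$ or $N(0,\nu_j^2/n)$ variables, independent of (1). The mad estimators $\hat\tau_i,\hat\nu_j$ are the medians of their absolute values, multiplied by $\sqrt n/\Phi^{-1}(3/4)$, where $\Phi$ is the standard normal distribution function.

The target is the matrix $\Sigma$ with entries $\sigma_{ij}=\langle\theta_i,\kappa_j\rangle$, and the loss is

$$
\ell(\hat\Sigma,\Sigma)=\max_{i}\sum_{j}|\hat\sigma_{ij}-\sigma_{ij}|.
$$

Throughout, $\|\cdot\|$ is the Euclidean norm and

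$$
p=p_1p_2\ge2,\qquad \lambda=\sqrt{(\ln p)/n},\qquad w_{ij}=\|\theta_i\|\,\|\kappa_j\|.
$$

By Lemma 1 below, the empirical cross-covariance $\tilde\sigma_{ij}=\langle\tilde\theta_i,\tilde\kappa_j\rangle$ has mean squared error $V_{ij}^2/n$, where

$$
V_{ij}^2=\nu_j^2\|\theta_i\|^2+\tau_i^2\|\kappa_j\|^2+\tau_i^2\nu_j^2N/n.
$$

Substituting the mad estimators and the energy estimators $\|\tilde\theta_i\|^2-\hat\tau_i^2N/n$ and $\|\tilde\kappa_j\|^2-\hat\nu_j^2N/n$ of [1], and taking the positive part, gives

$$
\hat V_{ij}^2=\big(\hat\nu_j^2\|\tilde\theta_i\|^2+\hat\tau_i^2\|\tilde\kappa_j\|^2-\hat\tau_i^2\hat\nu_j^2N/n\big)_+ . \tag{2}
$$

The thresholding estimator $\hat\Sigma$ has entries

$$
\hat\sigma_{ij}=\tilde\sigma_{ij}\,I\big(|\tilde\sigma_{ij}|>\sqrt3\,\lambda\hat V_{ij}\big). \tag{3}
$$

For $q\in[0,1]$ and $C_0\ge0$, with the convention $0^0=0$, the class $\mathcal U_q(s_0)$ consists of the collections of signals such that

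$$
\max_i\sum_j w_{ij}^{1-q}|\sigma_{ij}|^q\le s_0,\qquad 
\max_{i,j}\big|\ln(\|\theta_i\|^2/\|\kappa_j\|^2)\big|\le C_0 .
$$

Two comments on the reading of [1] are needed. First, its displays are typographically inconsistent in the copy available to me. I read the weights as in [5], from which the class is adapted, and the threshold as $\sqrt{3\ln p}$ estimated standard errors. Second, that copy lacks the Appendix, which contains the original proofs and the definition of $\hat V_{ij}$. The upper bound is therefore proved both for (2) and for any other sufficiently accurate estimator of $V_{ij}$.

For a constant $K\ge1$, let $\mathcal U_q(s_0,K)$ be the part of $\mathcal U_q(s_0)$ on which, for all $i,j$,

$$
\tau_i\le K\|\theta_i\|,\qquad \nu_j\le K\|\kappa_j\|, \tag{R1}
$$

$$
w_{ij}\le Ks_0. \tag{R2}
$$

Condition (R1) bounds the signal-to-noise ratios from below. The analogue of (R2) is automatic for the covariance class of [5], because each row sum contains a diagonal entry. A cross-covariance matrix has no such entry.

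**Theorem 1.** *Let $q\in[0,1]$ and $K\ge1$.*

*(a) There are constants $c_0\in(0,1]$ and $C<\infty$, depending only on $K$, such that $\ln p\le c_0n$ implies*

$$
\sup_{\mathcal U_q(s_0,K)}\mathbb E\,\ell(\hat\Sigma,\Sigma)\le C s_0\left[\frac{\ln(p_1p_2)}{n}\right]^{(1-q)/2}.
$$

*The same holds if (2) is replaced by any nonnegative statistics satisfying $\mathbb P(0.95V_{ij}\le\hat V_{ij}\le2V_{ij})\ge1-C_1e^{-c_1n}$ uniformly over $i,j$ and the class. The constants then also depend on $C_1,c_1>0$.*

*(b) Suppose that $N\ge3$, that the noises of all voxels are independent, and that $\tau_i,\nu_j\in[1/K,K]$. Suppose also that $\ln p\le n$, $s_0\ge1$ and, for some $\delta\in(0,1]$,*

$$
s_0\lambda^{-q}\le K\min(p_2,\,p^{1-\delta}). \tag{4}
$$

*Then every estimator $\check\Sigma$, even one that knows the noise levels, satisfies*

$$
\sup_{\mathcal U_q(s_0,K)}\mathbb E\,\ell(\check\Sigma,\Sigma)\ge \frac{\sqrt\delta}{168K^2}\, s_0\left[\frac{\ln(p_1p_2)}{n}\right]^{(1-q)/2}.
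$$

The left side of (4) is essentially the number of entries of size $\lambda$ allowed in a row when all signals have norm one. If $p_2\ge n$ and the rate $s_0\lambda^{1-q}$ is bounded, then (4) holds with $\delta=1/2$ and a suitable $K$. If $q=0$ and $p_1=p_2$, it holds for every $s_0\le p_2$.

The next proposition shows that neither (R1) nor (R2) can be deleted, and that optimality requires some restriction on the dimensions. In particular, the theorem of [1] is false if it is read with no side conditions.

**Proposition 1.** *Let $q<1$, and let all noises be independent with $\tau_i=\nu_j=1$.*

*(a) If (R1) is omitted, $p_1=p_2=n$ and $s_0=1$, then every estimator has maximal risk at least $\Phi(-1)$, although $s_0\lambda^{1-q}\to0$.*

*(b) If (R2) is omitted, then the estimator (2)–(3) has infinite maximal risk.*

*(c) The minimax risk over $\mathcal U_q(s_0,K)$ is $o(s_0\lambda^{1-q})$ if $\lambda\to\infty$. The same is true if $q>0$, $p$ is fixed and $n\to\infty$.*

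## fMRI Application

In [1] the hemodynamic response is extracted by retaining wavelet scales 3, 4 and 5. This gives $N=7n/32$, which equals $56$ for $n=256$. Theorem 1 is uniform in $3\le N\le n$, so it applies whether $N$ stays fixed or grows in proportion to $n$.

Conditions (R1) and (R2) hold with a fixed $K$ whenever signal energies and noise levels lie between two positive constants and $s_0$ is bounded away from zero. Part (a) allows arbitrary dependence between the noises of voxels in the same hemisphere. It also covers every sequence of dimensions with $\ln p=o(n)$. The constants are not optimized, and no numerical guarantee for $n=256$ is claimed.

## Conclusions

Under the stated conditions, the estimator (3) is rate-minimax in expectation, with estimated noise levels and the original threshold multiplier. It does not use $q$, $s_0$ or $K$. The upper bound rests on an exact representation through two normal variables. The lower bound uses signals in only three dimensions and yields the full factor $\ln(p_1p_2)$ even for very unequal $p_1$ and $p_2$. The confidence intervals of [1] are a separate result and are not treated here.

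## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K$, and on $c_1,C_1$ when those are involved. The indices $i,j$ are dropped when a single pair is considered. The standard basis vectors of $\mathbb R^N$ are $e_1,e_2,\dots$. Set

$$
A=\mathbb E\|\tilde\theta\|^2=\|\theta\|^2+\tau^2N/n,\qquad B=\mathbb E\|\tilde\kappa\|^2=\|\kappa\|^2+\nu^2N/n,
$$

so that

$$
V^2=\nu^2A+\tau^2\|\kappa\|^2=\nu^2A+\tau^2B-\tau^2\nu^2N/n. \tag{5}
$$

**Lemma 1.** *The error $z=\tilde\sigma-\sigma$ satisfies $\mathbb Ez^2=V^2/n$ and*

$$
\sqrt n\,|z|\le\big(\nu^2\|\tilde\theta\|^2+\tau^2\|\kappa\|^2\big)^{1/2}R,\qquad\text{where } \mathbb P(R>r)=e^{-r^2/2},\quad r\ge0.
$$

**Proof.** Since $z=\langle\tilde\theta,\tilde\kappa-\kappa\rangle+\langle\tilde\theta-\theta,\kappa\rangle$,

$$
\sqrt n\,z=\nu\|\tilde\theta\|\,g+\tau\|\kappa\|\,g',\qquad 
g=\Big\langle\frac{\tilde\theta}{\|\tilde\theta\|},\eta\Big\rangle,\quad 
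g'=\Big\langle\frac{\kappa}{\|\kappa\|},\xi\Big\rangle .
$$

The direction of a zero vector is taken to be $e_1$. Given $\xi$, the variable $g$ is standard normal, so it is independent of $\xi$. Hence $g$ and $g'$ are independent standard normal variables, and $n\mathbb Ez^2=\nu^2A+\tau^2\|\kappa\|^2$. Apply the Cauchy–Schwarz inequality with $R=(g^2+g'^2)^{1/2}$. Polar coordinates give the tail of $R$. ∎

**Lemma 2.** *Under (R1), the event*

$$
\mathcal E=\big\{\|\tilde\theta_i\|^2\le1.01A_i\ \text{ and }\ 0.95V_{ij}\le\hat V_{ij}\le2V_{ij}\ \text{ for all } i,j\big\}
$$

*satisfies $\mathbb P(\mathcal E^c)\le Cpe^{-cn}$.*

**Proof.** Fix a pair. We first check that each of $\|\tilde\theta\|^2/A$, $\|\tilde\kappa\|^2/B$, $\hat\tau^2/\tau^2$ and $\hat\nu^2/\nu^2$ lies in $[0.99,1.01]$ with probability at least $1-Ce^{-cn}$. By symmetry it suffices to treat the first and the third.

Put $G=\langle\theta/\|\theta\|,\xi\rangle$. Expanding the square and using $A\ge\|\theta\|^2$ and (R1),

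$$
\big|\|\tilde\theta\|^2/A-1\big|\le 2K|G|/\sqrt n+K^2\big|\|\xi\|^2-N\big|/n .
$$

For $0<\varepsilon\le1$ and $N\le n$, the Chernoff bounds for normal and chi-square variables give

$$
\mathbb P(|G|>\varepsilon\sqrt n)\le2e^{-\varepsilon^2n/2},\qquad 
\mathbb P\big(\big|\|\xi\|^2-N\big|>\varepsilon n\big)\le2e^{-\varepsilon^2n/8}.
$$

The second follows from $\mathbb Ee^{u(G^2-1)}=e^{-u}(1-2u)^{-1/2}\le e^{2u^2}$ with $u=\pm\varepsilon/4$. Take $\varepsilon=1/(300K^2)$.

If $\hat\tau^2>1.01\tau^2$, then at least half of the $n/2$ finest-scale coefficients exceed $\sqrt{1.01}\,\Phi^{-1}(3/4)\tau/\sqrt n$ in absolute value. They do so independently, with a fixed probability below $1/2$. By Hoeffding's bound for a binomial tail, this event has probability at most $e^{-cn}$. The event $\hat\tau^2<0.99\tau^2$ is handled in the same way.

Each of the three terms in the last expression of (5) is at most $V^2$ in absolute value. When the four ratios lie in $[0.99,1.01]$, formula (2) estimates each term with relative error at most $0.0201$. Thus $|\hat V^2-V^2|\le0.0603V^2$, which implies $0.95V\le\hat V\le2V$. For the alternative statistics in Theorem 1(a), these last inequalities hold with the required probability by assumption. A union bound over the $p$ pairs completes the proof. ∎

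**Proof of Theorem 1(a).** For real $\sigma,z$ and $t\ge0$, put $\hat\sigma=(\sigma+z)I(|\sigma+z|>t)$. Then

$$
|\hat\sigma-\sigma|\le9\min(|\sigma|,t)+3|z|\,I(|z|>0.9t). \tag{6}
$$

Indeed, the error equals $|z|$ if the entry is kept, and it equals $|\sigma|\le t+|z|$ if the entry is deleted. So it is at most $3|z|$ when $|z|>0.9t$, and at most $1.9t$ otherwise. In the latter case it is also at most $9|\sigma|$, because a kept entry has $|\sigma|\ge0.1t\ge|z|/9$.

Apply (6) with $t=\sqrt3\lambda\hat V$, and put $r=\sqrt{2\ln p}$. On $\mathcal E$, Lemma 1 and (5) give $|z|\le1.01n^{-1/2}VR$, while $0.95\sqrt3\lambda V\le t\le4\lambda V$. Because $1.01\sqrt2<0.9\cdot0.95\sqrt3$, the inequality $|z|>0.9t$ forces $R>r$. Therefore, on $\mathcal E$,

$$
\ell(\hat\Sigma,\Sigma)\le9\max_i\sum_j\min(|\sigma_{ij}|,4\lambda V_{ij})+\frac4{\sqrt n}\sum_{i,j}V_{ij}R_{ij}I(R_{ij}>r). \tag{7}
$$

By (R1) and $N\le n$, we have $V_{ij}^2\le(2K^2+K^4)w_{ij}^2$. Together with (R2), this gives

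$$
V_{ij}\le2K^2w_{ij}\le2K^3s_0. \tag{8}
$$

Since $\min(a,b)\le a^qb^{1-q}$, the first term in (7) is at most $72K^2s_0\lambda^{1-q}$. For the second term, $r>1$ and

$$
\mathbb E\,RI(R>r)\le r^{-1}\,\mathbb E\,R^2I(R>r)=(r+2/r)e^{-r^2/2}\le3r/p .
$$

By (8), the expectation of the second term is thus at most $Cs_0\lambda$.

It remains to treat $\mathcal E^c$. Always $|\hat\sigma_{ij}-\sigma_{ij}|\le|\sigma_{ij}|+|z_{ij}|$, and $\sum_j|\sigma_{ij}|\le s_0$ because $|\sigma_{ij}|\le w_{ij}$. The Cauchy–Schwarz inequality, (8) and the two lemmas give

$$
\mathbb E\,\ell(\hat\Sigma,\Sigma)I(\mathcal E^c)\le s_0\mathbb P(\mathcal E^c)+\sum_{i,j}\frac{V_{ij}}{\sqrt n}\,\mathbb P(\mathcal E^c)^{1/2}\le Cs_0\,p^{3/2}e^{-cn/2}.
$$

With this $c$, take $c_0=\min(1,c/6)$. The last bound is then at most $Cs_0e^{-cn/4}\le Cs_0\lambda$. Finally, $\lambda\le\lambda^{1-q}$ because $\lambda\le1$. ∎

**Proof of Theorem 1(b).** Put

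$$
x=s_0\lambda^{-q},\quad k=\max\Big(1,\Big\lfloor\frac{x}{2K}\Big\rfloor\Big),\quad m=\max\big(p_1,\lfloor p_2/k\rfloor\big),\quad h=\frac{\sqrt\delta\,\lambda}{3K}.
$$

Since $x\ge1$, condition (4) gives $x/(4K)\le k\le\min(x,p_2)$. Also $m^2\ge p_1\lfloor p_2/k\rfloor$. This product equals $p$ if $k=1$, and otherwise it is at least $p/(2k)\ge p^\delta$ by (4). Hence $m\ge p^{\delta/2}$, and in particular $m\ge2$.

Let $v=he_1+\sqrt{1-h^2}\,e_2$. It is a unit vector with $\|v-e_2\|^2\le2h^2$. Consider a group of $m$ voxels, and fix all signals outside it. Let $\mathbb P_0$ be the law of the data when every voxel in the group carries $e_2$. Let $\mathbb P_a$ be the law when the $a$th voxel carries $v$ instead. For this Gaussian shift,

$$
\mathbb E_0(d\mathbb P_a/d\mathbb P_0)^2\le\exp\big(K^2n\|v-e_2\|^2\big)\le p^{2\delta/9}\le\sqrt m .
$$

For any guess $\hat a$ of the altered voxel, two applications of the Cauchy–Schwarz inequality give

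$$
\frac1m\sum_{a=1}^m\mathbb P_a(\hat a=a)\le\frac{m^{1/4}}m\sum_{a=1}^m\mathbb P_0(\hat a=a)^{1/2}\le m^{-1/4}<\frac67. \tag{9}
$$

So a uniformly placed altered voxel is misidentified with probability at least $1/7$. We apply this to the rows or to the columns.

*Case $m=p_1$.* Let the $\theta_i$ form one such group. Set $\kappa_j=e_1$ for $j\le k$ and $\kappa_j=e_3$ for $j>k$. Then $\Sigma$ has the value $h$ in the first $k$ positions of the altered row and is zero elsewhere. The $m$ possible matrices are at mutual $\ell$-distance $kh$. Guess the one nearest to $\check\Sigma$. A wrong guess implies a loss of at least $kh/2$, so the average risk is at least $kh/14$.

*Case $m=\lfloor p_2/k\rfloor$.* Set every $\theta_i=e_1$. Form $k$ disjoint groups of $m$ columns, and choose the altered voxel in each group uniformly and independently. All unaltered $\kappa_j$ equal $e_2$. Within one group, the $m$ possible segments of the first row of $\Sigma$ are at mutual $l_1$-distance $2h$. Condition on the choices in the other groups and guess the segment nearest to that of $\check\Sigma$. By (9), the expected $l_1$-error on this segment is at least $h/7$. Summing over the groups, the average risk is at least $kh/7$.

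In both cases all signals are unit vectors, so the condition involving $C_0$ holds, as do (R1) and (R2). Every weighted row sum is at most $kh^q\le x\lambda^q=s_0$. Thus all the configurations belong to $\mathcal U_q(s_0,K)$, and the maximal risk is at least

$$
\frac{kh}{14}\ge\frac{\sqrt\delta}{168K^2}\,s_0\lambda^{1-q}.\qquad∎
$$

**Proof of Proposition 1.** (a) Let $\theta_1=\pm n^{-1/2}e_1$, and let all other signals equal $n^{-1/2}e_1$. Then $w_{ij}=|\sigma_{ij}|=1/n$, so both configurations lie in $\mathcal U_q(1)$ and satisfy (R2). The two matrices are at distance $2$. Deciding between them amounts to testing $N(1,1)$ against $N(-1,1)$, for which the average error probability is at least $\Phi(-1)$. Choosing the matrix nearer to an estimator can be wrong only when the loss is at least $1$.

(b) Take $\theta_i=Me_1$ and $\kappa_j=Me_2$ with $M\ge1$. Then $\Sigma=0$, the configuration lies in $\mathcal U_q(s_0)$, and (R1) holds. This construction uses $N\ge2$, which part (b) of the proposition therefore assumes and which holds in the setting of [1]. As $M\to\infty$, almost surely

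$$
\sqrt n\,\tilde\sigma_{11}/M\to\langle e_1,\eta_1\rangle+\langle e_2,\xi_1\rangle,\qquad \hat V_{11}/M\to(\hat\tau_1^2+\hat\nu_1^2)^{1/2}.
$$

The first limit is $N(0,2)$ and is independent of the second. So with positive probability it exceeds $\sqrt{3\ln p}$ times the second. Fatou's lemma gives $\liminf_{M\to\infty}\mathbb E|\hat\sigma_{11}|/M>0$.

(c) The zero estimator has loss at most $s_0$, which proves the first assertion. By Lemma 1 and (8), the unthresholded matrix $(\tilde\sigma_{ij})$ has risk at most $2K^3s_0\,p\,n^{-1/2}$, which proves the second. ∎
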